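# Ordering Two Partial Correlations from the Graph of a Linear Model Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear models on a directed acyclic graph (DAG), d-separation tells in linear time which partial correlations must vanish. Causal discovery algorithms also compare nonzero partial correlations, but graphical rules for their order are known only in special cases. In this paper, we show that no efficient general rule exists unless P = NP. Deciding whether $|\rho_{av\cdot C}|\le|\rho_{uv\cdot D}|$ holds in every linear model on a given DAG is coNP-hard, even for two-layer graphs of bounded degree. It stays hard under the promise that either the inequality always holds, or its left side can approach 1 while its right side approaches 0. The proof uses a new family of inequalities, which we characterize exactly for a class of pairwise confounded networks. On that class the problem is coNP-complete. For arbitrary DAGs, we also give a complete polynomial-time criterion for when three variables can be almost perfectly correlated given a set. It decides the comparison above when $v$ is a leaf child of $u$ and the two conditioning sets are nested. Our hard comparisons differ in one endpoint, and no hardness is claimed when both endpoints are fixed.

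**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Correlation and regression analysis

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian networks, causal modeling, partial correlation, computational complexity

## 1. INTRODUCTION

Constraint-based causal discovery rests on d-separation, which is sound, complete and decidable in linear time [10, 15]. However, d-separation only distinguishes zero from nonzero dependence. The TPDA algorithm of Cheng et al. [5] obtains a polynomial number of tests by assuming that the graph also determines which of two dependences is stronger. Wang and Chan [17] carried this idea over to linear models with arbitrary disturbances, using partial correlation to measure strength. Chickering and Meek [6] showed that the assumption behind TPDA, monotone faithfulness, is very restrictive. This leaves a basic question: which comparisons of strength really are consequences of the graph?

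Several parts of this question have simple answers. Chaudhuri and Richardson [4] gave rules for singly connected DAGs. Chaudhuri [3] gave more general sufficient conditions, both for changing the conditioning set and for changing an endpoint. He proved a completeness result on undirected trees and left necessity open in general. Drton, Henckel, Hollering and Misra [7] asked when one small partial correlation forces another to be small. This is a Gaussian form of the approximate implication problem [14]. They found a complete d-separation criterion for two partial correlations that share an endpoint and have the same conditioning set. These results suggest that there might be a quantitative version of d-separation for all comparisons.

In this paper, we show that there is no efficient one unless P = NP. We prove the following.

(i) For two partial correlations with one shared endpoint and different conditioning sets, deciding whether one always dominates the other is coNP-hard. It is even hard to distinguish an inequality that always holds from one that fails by the largest possible margin.

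(ii) On a class of pairwise confounded networks, the comparisons used in (i) hold exactly when a certain pair of disjoint paths is absent. The problem is coNP-complete on this class.

(iii) On every DAG, three variables given a conditioning set either always obey a quadratic bound on their partial correlations, or can all be made almost perfectly correlated. A polynomial-time test tells which. It follows that comparisons of the shape used in (i) are tractable on every DAG if the conditioning sets are nested.

The difficult direction of (i) is to prove an exact inequality for all real parameters from the mere absence of two paths. We do this by folding two regression vectors into a third. The fold is a signed analogue of the contractions used for Dirichlet forms [1]. The combinatorial part of the reduction adapts the forbidden pairs construction of Gabow, Maheshwari and Osterweil [9]. Without conditioning, the covariance decomposition in (iii) is known for variables that have no common ancestor [8, 13], and the matrices involved are those of factor width two [2]. What is new in (iii) is the complete criterion under arbitrary conditioning.

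Section 2 defines the problem and states the main theorem. Section 3 gives the two graphical criteria. Section 4 contains the proofs. Consequences and examples are discussed in section 5, and section 6 concludes.

## 2. COMPARING PARTIAL CORRELATIONS

### 2.1 Preliminaries

**Definition 2.1** Let $G$ be a DAG with $N$ vertices and $M$ edges. A **linear model** on $G$ is a system

$$X_i=\sum_{j\to i}\lambda_{ji}X_j+e_i .$$

The weights $\lambda_{ji}$ are arbitrary real numbers. The disturbances $e_i$ are independent and centered, with variances $0<\omega_i<\infty$.

**Definition 2.2** We write $r(u\mid S)$ for the residual variance in the least squares regression of $X_u$ on $X_S$. The **partial correlation** $\rho_{ab\cdot S}$ is the correlation between the residuals of $X_a$ and $X_b$. Writing $Sa$ for $S\cup\{a\}$, we have

$$1-\rho_{ab\cdot S}^2=r(b\mid Sa)/r(b\mid S).$$

**Remark 2.1** These quantities depend only on the weights and variances, so the shapes of the disturbance distributions play no role. For Gaussian disturbances the conditional mutual information is $-\frac12\log(1-\rho^2)$, which is ordered in the same way as $|\rho|$.

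**Definition 2.3** A comparison $|\rho_{ab\cdot C}|\le|\rho_{uv\cdot D}|$ is **valid** on $G$ if it holds in every linear model on $G$. It **fails completely** if, for every $\epsilon>0$, some linear model on $G$ has $|\rho_{ab\cdot C}|>1-\epsilon$ and $|\rho_{uv\cdot D}|<\epsilon$.

**Definition 2.4** Let $a,u,v$ be distinct vertices with $a,u,v\notin C$ and $u,v\notin D$. Suppose that $u\to v$ is the only edge at $v$. Then we call

$$|\rho_{av\cdot C}|\le|\rho_{uv\cdot D}| \tag{1}$$

a **leaf comparison**.

### 2.2 Main Result

**Theorem 2.1** From a 3-CNF formula one can construct, in polynomial time, a DAG $G$ and a leaf comparison with the following properties.

(a) If the formula is unsatisfiable, the comparison is valid.

(b) If the formula is satisfiable, the comparison fails completely. This is so even among faithful Gaussian models with all weights positive.

The size of $G$ is linear in the number of literal occurrences. Every vertex is a root with at most three children or a sink with at most six parents, and $|D\setminus C|=1$. In particular, deciding the validity of a comparison is coNP-hard.

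We approach (1) through the inequality

$$r(u\mid C)\le r(u\mid Ca)+r(u\mid D). \tag{2}$$

Lemma 4.1 shows that (2) implies (1). Informally, (2) says that if both $Ca$ and $D$ predict $X_u$ well, then $C$ alone does too.

## 3. TWO GRAPHICAL CRITERIA

### 3.1 The Two-Path Criterion

**Definition 3.1** Let $H$ be an undirected graph on a vertex set $W$, and let $K\subseteq W$. The **pairwise confounded network** $G(H,K)$ has sinks $W\cup\{v\}$ and two kinds of roots. The root $u$ has children $K\cup\{v\}$. For each edge $f=\{w,w'\}$ of $H$, a root $s_f$ has children $w$ and $w'$.

**Definition 3.2** Let $a\in W$ and $C,D\subseteq W\setminus\{a\}$. A **path pair** consists of two vertex-disjoint paths in $H$, each starting in $K$. The first lies in $Ca$ and ends at $a$. The second lies in $D$ and ends in $D\setminus C$. Paths with one vertex are allowed.

**Theorem 3.1** With these definitions, comparison (1) is valid on $G(H,K)$ if there is no path pair, and it fails completely if there is one.

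Along each path, $X_u$ can be recovered by cancelling one confounder after another. The theorem says that two such recoveries need disjoint routes. Spreading the regressions over many crossing routes never violates (1).

### 3.2 The Tripod Criterion

Now let $G$ be any DAG, and let $t_1,t_2,t_3$ be distinct vertices outside a set $C$.

**Definition 3.3** Give each $t_k$ a new child $t_k^*$, and put $O=C\cup\{t_1^*,t_2^*,t_3^*\}$. Keep only $O$ and its ancestors, and delete the edges leaving $C$. Call the result $G^*$. Its vertices outside $O$ are **free**. Every free vertex has a child in $G^*$.

We partition $G^*$ into **bundles**, working in reverse topological order. Each vertex of $O$ starts a bundle. A free vertex *joins* a bundle if all its children lie in that bundle, and otherwise it *starts* a new one. The bundles of the $t_k^*$ are **terminal**.

**Definition 3.4** Let $\Gamma$ be the bipartite graph that links each free vertex to its own bundle and to the bundles of its children. A **tripod** consists of three paths in $\Gamma$ from one free vertex to the three terminal bundles, with no bundle on two of the paths. These paths are its **legs**.

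**Remark 3.1** In $\Gamma$, a free vertex that joined a bundle has degree one. A free vertex that started a bundle has degree at least three.

**Theorem 3.2** Write $\rho_{kl}$ for $\rho_{t_kt_l\cdot C}$. If there is no tripod, every linear model on $G$ satisfies

$$\rho_{12}^2+\rho_{13}^2+\rho_{23}^2+2|\rho_{12}\rho_{13}\rho_{23}|\le1. \tag{3}$$

If there is a tripod, then $|\rho_{12}|$, $|\rho_{13}|$ and $|\rho_{23}|$ all tend to 1 along some sequence of linear models on $G$.

**Algorithm 1: Tripod$(G,C,t_1,t_2,t_3)$**

```
begin
    Construct G*, its bundles, and Γ;
    Give each bundle capacity 1 and each free vertex unlimited capacity;
    foreach free vertex w do
        if three units can flow from w to the terminal bundles then
            return true;
        end if
    end foreach
    return false;
end
```

**Corollary 3.1** On an arbitrary DAG, a leaf comparison with $C\subseteq D$ or $D\subseteq C$ either is valid or fails completely. One can decide which in time $O(N(N+M))$.

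## 4. COMPLEXITY ANALYSIS AND CORRECTNESS PROOFS

### 4.1 Complexity Analysis

We first derive the main theorem from Theorem 3.1.

**Proof of Theorem 2.1:** We may assume that each variable occurs at most three times and each clause has at most three literals [16]. To arrange this, replace the occurrences of a variable by separate variables and link them by a cycle of implications. The size grows by a constant factor.

Let there be $m\ge1$ clauses. A *conflict* is a pair of occurrences of one variable with opposite signs. Number the conflicts $1,\dots,n$. Each occurrence belongs to at most two of them. The formula is satisfiable exactly when one can select an occurrence from every clause without selecting both members of a conflict.

The graph $H$ consists of two chains that share some vertices.

- **Conflict chain.** Create vertices $h_0,\dots,h_n$. For the conflict $\{o,o'\}$ with number $c$, create vertices $[o,c]$ and $[o',c]$. Link each of them to $h_{c-1}$ and $h_c$.
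- **Clause chain.**  - Create vertices $g_0,\dots,g_m$.
  - For each occurrence $o$ in clause $i$, add a path from $g_{i-1}$ to $g_i$ that passes through all the vertices $[o,c]$.
  - Subdivide every edge of this path by a new vertex.

Set $K=\{g_0,h_0\}$, $a=g_m$ and $C=W\setminus\{g_m,h_n\}$. Let $D$ be the vertex set of the conflict chain. Then $D\setminus C=\{h_n\}$. Because of the subdivisions, $D$ induces exactly the conflict chain.

Suppose there is a path pair. Its second path runs from $h_0$ to $h_n$ inside $D$. So it contains every $h_c$, and one of the two vertices of every conflict. The first path must then start at $g_0$ and avoid all the $h_c$. It therefore follows the clause chain and traverses the whole path of one occurrence in each clause. By disjointness, these occurrences include no conflict. The formula is satisfiable.

Conversely, a selection without conflicts gives a path along the clause chain. This path leaves at least one vertex of each conflict unused. The unused vertices supply the second path.

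Theorem 3.1 now gives (a) and complete failure in (b). The failing models built in Proposition 4.2 have weights 0 and 1. The inequalities in Definition 2.3 are strict, and faithful Gaussian parameters are dense [15]. So a small perturbation makes these models faithful with positive weights.

Finally, $H$ has linear size and maximum degree at most six. The two vertices of $K$ have degree at most three in $H$. The stated bounds on $G(H,K)$ follow. ∎

A path pair can be checked in polynomial time. Hence validity is coNP-complete for the comparisons covered by Theorem 3.1.

In Algorithm 1, the graph $\Gamma$ is built in time $O(N+M)$. Each free vertex needs at most three searches for an augmenting path. The total time is $O(N(N+M))$.

### 4.2 Correctness of the Two-Path Criterion

**Lemma 4.1** Consider a leaf comparison on any DAG.

(a) Every model that satisfies (2) satisfies (1).

(b) If the ratio $\theta=\big(r(u\mid Ca)+r(u\mid D)\big)/r(u\mid C)$ can be arbitrarily small, then (1) fails completely.

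**Proof:** If $\lambda_{uv}=0$, both sides of (1) vanish. Otherwise put $b=\omega_v/\lambda_{uv}^2$ and $\Delta=r(u\mid C)-r(u\mid Ca)$. For $v\notin S$ we have $r(v\mid S)=\lambda_{uv}^2\,(r(u\mid S)+b)$. Therefore

$$\rho_{av\cdot C}^2=\frac{\Delta}{r(u\mid C)+b},\qquad \rho_{uv\cdot D}^2=\frac{r(u\mid D)}{r(u\mid D)+b}.$$

We always have $0\le\Delta\le r(u\mid C)$, and (2) says that $\Delta\le r(u\mid D)$. Thus $\rho_{av\cdot C}^2\le\Delta/(\Delta+b)\le\rho_{uv\cdot D}^2$, which proves (a).

The ratio $\theta$ does not depend on $\lambda_{uv}$ or $\omega_v$. Choose $\lambda_{uv}=1$ and $\omega_v=\sqrt\theta\,r(u\mid C)$. Then $\rho_{uv\cdot D}^2\le\sqrt\theta$ and $1-\rho_{av\cdot C}^2\le\theta+\sqrt\theta$, which proves (b). ∎

**Lemma 4.2** Define the fold $F(x,y)=\operatorname{sign}(x)\min(|x|,|y|)$. For all $p,p'\in\mathbb R^2$ and all real $\gamma,\gamma'$,

$$|\gamma F(p)+\gamma'F(p')|\le\|\gamma p+\gamma'p'\|_2 .$$

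**Proof:** $F(x,y)$ is the median of $x$, $|y|$ and $-|y|$. So $F$ is 1-Lipschitz for the maximum norm, and hence for the Euclidean norm. Also $F(\gamma p)=\gamma F(p)$ for every real $\gamma$. The left side therefore equals $|F(\gamma p)-F(-\gamma'p')|$, and the Lipschitz bound applies. ∎

**Proposition 4.1** If there is no path pair, every linear model on $G(H,K)$ satisfies (2).

**Proof:** Write $\gamma_{fw}$ for the weight of $s_f\to w$, and $\omega_f$ for the variance of $X_{s_f}$. For $y\in\mathbb R^W$,

$$\operatorname{Var}\Big(X_u-\sum_w y_wX_w\Big)=\omega_u\Big(1-\sum_{w\in K}\lambda_{uw}y_w\Big)^2+\sum_w\omega_wy_w^2+\sum_{f=\{w,w'\}}\omega_f\,(\gamma_{fw}y_w+\gamma_{fw'}y_{w'})^2. \tag{4}$$

Let $\phi$ and $\psi$ be the regression coefficients of $X_u$ on $X_{Ca}$ and on $X_D$, extended by zero to $W$. We construct a vector $\chi$ supported in $C$ with the following property: each term of (4) at $\chi$ is at most the sum of the same term at $\phi$ and at $\psi$. This proves (2).

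Define two sets.

- $A$ is the component containing $a$ in the subgraph of $H$ induced by $\{w:|\phi_w|>|\psi_w|\}$. Since $\psi_a=0$, this component exists unless $\phi_a=0$. In that case $A$ is empty.
- $B$ is the union of those components of the subgraph induced by $\{w:|\psi_w|>|\phi_w|\}$ that meet $D\setminus C$.

The two sets are disjoint, with $A\subseteq Ca$ and $B\subseteq D$. If both met $K$, they would contain a path pair. So one of them misses $K$.

*Case 1: $A\cap K=\emptyset$.* Set $\chi_w=F(\phi_w,\psi_w)$ on $A$, and $\chi_w=\phi_w$ elsewhere. Then $\chi_a=0$ and $|\chi_w|\le|\phi_w|$ for all $w$. So $\chi$ is supported in $C$, and the terms $\omega_wy_w^2$ are bounded as required. The first term of (4) is the same at $\chi$ as at $\phi$, because the two vectors agree on $K$.

An edge with no end in $A$ also has the same term at $\chi$ as at $\phi$. Now take an edge with an end in $A$. A neighbor $w$ of $A$ that lies outside $A$ has $|\phi_w|\le|\psi_w|$, so $\chi_w=\phi_w=F(\phi_w,\psi_w)$. Hence $\chi$ is given by the fold at both ends of the edge. By Lemma 4.2,

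$$(\gamma_{fw}\chi_w+\gamma_{fw'}\chi_{w'})^2\le(\gamma_{fw}\phi_w+\gamma_{fw'}\phi_{w'})^2+(\gamma_{fw}\psi_w+\gamma_{fw'}\psi_{w'})^2 .$$

*Case 2: $B\cap K=\emptyset$.* Set $\chi_w=F(\psi_w,\phi_w)$ on $B$, and $\chi_w=\psi_w$ elsewhere. A vertex $z\in D\setminus C$ has $\phi_z=0$. So either $\psi_z=0$ or $z\in B$, and in both cases $\chi_z=0$. Thus $\chi$ is supported in $C$. The terms of (4) are bounded as in case 1, with $\phi$ and $\psi$ exchanged. ∎

**Proposition 4.2** If there is a path pair, the ratio $\theta$ of Lemma 4.1 can be arbitrarily small.

**Proof:** Give weight 1 to three kinds of edges: $u\to v$, the edges from $u$ to the starts of the two paths, and both edges out of $s_f$ for every edge $f$ on the paths. All other weights are 0. Give the roots variance 1, and the disturbances in $W$ variance $\delta$.

The alternating sum of the variables along either path equals $X_u$ plus at most $N$ disturbances of variance $\delta$. Hence $r(u\mid Ca)\le N\delta$ and $r(u\mid D)\le N\delta$.

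Define a vector $\xi$ indexed by the roots. It is 1 at $u$, takes the values $-1,+1,-1,\dots$ on the successive edges of each path, and is 0 elsewhere. For $w\in W$, the vector of root coefficients of $X_w$ is orthogonal to $\xi$ unless $w$ is the last vertex of a path. Neither last vertex is in $C$.

So for every $y$ supported in $C$, the root coefficients of $X_u-\sum_wy_wX_w$ have inner product 1 with $\xi$. The Cauchy–Schwarz inequality gives $r(u\mid C)\ge1/\|\xi\|^2\ge1/N$. Therefore $\theta\le2N^2\delta$. ∎

Lemma 4.1 and the two propositions prove Theorem 3.1.

### 4.3 Correctness of the Tripod Criterion

For a set $S$ of free vertices, let $\partial S$ be the set of bundles that are adjacent to $S$ and are either terminal or adjacent to a free vertex outside $S$.

**Lemma 4.3** If there is no tripod, the free vertices can be partitioned into sets $S$ with $|\partial S|\le2$.

**Proof:** Let $w$ be free. By Menger's theorem, some set of at most two bundles meets every path from $w$ to a terminal bundle. The free vertices reachable from $w$ without entering these bundles form a set $S\ni w$ with $|\partial S|\le2$. So such sets cover the free vertices. Choose a cover of least total size.

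For any $S$ and $T$,

$$|\partial(S\setminus T)|+|\partial(T\setminus S)|\le|\partial S|+|\partial T|. \tag{5}$$

Indeed, a bundle counted twice on the left is adjacent to both differences, so it is counted twice on the right. A bundle in $\partial(S\setminus T)$ but not in $\partial S$ is adjacent to both $S\setminus T$ and $S\cap T$, so it lies in $\partial T$. The same holds with $S$ and $T$ exchanged.

If two members of the cover overlapped, (5) would allow one of them to be replaced by its difference with the other. This would give a smaller cover. ∎

Call a quadratic form **pairwise** if it is a sum of squares of linear forms, each involving at most two variables. Every positive semidefinite form in two variables is pairwise. The next lemma is the classical star–mesh transformation.

**Lemma 4.4** Minimizing a pairwise form over one variable gives a pairwise form.

**Proof:** The terms that contain the variable $y$ can be written as $\sum_kc_k(y-z_k)^2$. Here $c_k>0$, and each $z_k$ is zero or a multiple of one other variable. Their minimum over $y$ is $\sum_{k<l}c_kc_l(z_k-z_l)^2/\sum_kc_k$. ∎

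**Proposition 4.3** If there is no tripod, (3) holds in every linear model.

**Proof:** Deleting the edges out of $C$ changes each variable by a linear combination of $X_C$, and it preserves the span of $X_C$. So it preserves the residuals given $C$, and we may work in $G^*$. Give each edge $t_k\to t_k^*$ weight 1, and put $\omega_{t_k^*}=0$.

Let $\Sigma$ be the covariance matrix of the residuals of $X_{t_1},X_{t_2},X_{t_3}$. Expanding $\sum_{i\in O}y_iX_i$ in the disturbances gives

$$\eta^{\top}\Sigma\eta=\min\Big\{\sum_i\omega_iy_i^2:\ y_{t_k^*}=\eta_k\text{ for each }k,\ \ y_j=\sum_{j\to i}\lambda_{ji}y_i\text{ for all free }j\Big\}.$$

First solve the equations of the vertices that joined a bundle. Within a bundle $\beta$, every $y_i$ then becomes a fixed multiple of the value $y_\beta$ at the vertex that started it. The objective becomes $\sum_\beta c_\beta y_\beta^2$, where $c_\beta\ge0$, and $c_\beta>0$ if $\beta$ is not terminal. Each remaining equation has the form $\ell_j(y)=0$, where $\ell_j$ involves only bundles adjacent to $j$.

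For $\mu>0$, put

$$Q_\mu(y)=\sum_\beta c_\beta y_\beta^2+\mu\sum_j\ell_j(y)^2 .$$

Take the partition of Lemma 4.3. Let $J$ consist of the terminal bundles and the bundles in the sets $\partial S$. A bundle outside $J$ is adjacent to at most one part. A bundle in $J$ that is adjacent to a part $S$ belongs to $\partial S$.

Consequently, minimization of $Q_\mu$ over the bundles outside $J$ splits over the parts. Each part leaves a positive semidefinite form in at most two variables, so the result is pairwise. By Lemma 4.4 it stays pairwise when we minimize over the nonterminal bundles of $J$.

The resulting form in $\eta$ has a matrix $P_{12}+P_{13}+P_{23}$, where $P_{kl}$ is positive semidefinite and supported on the coordinates $k,l$. The objective is coercive in the nonterminal variables, so this form increases to $\eta^{\top}\Sigma\eta$ as $\mu\to\infty$. The three summands stay bounded. Passing to a subsequence shows that $\Sigma$ has a decomposition of the same kind.

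Changing the sign of the off-diagonal entries of one summand preserves positive semidefiniteness. Hence the matrix with unit diagonal and off-diagonal entries $-|\rho_{kl}|$ is positive semidefinite. Nonnegativity of its determinant is (3). ∎

**Proposition 4.4** If there is a tripod, the three absolute partial correlations can tend to 1 together.

**Proof:** Let the tripod start at $w$, with leg $k$ ending at the bundle of $t_k^*$. By taking shortcuts, we may assume that each leg is an induced path of $\Gamma$. By Remark 3.1, every interior free vertex of a leg is then adjacent to a bundle that is not on that leg.

*Step 1: vectors for the bundles.* Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(-1,-1)$. For small $\epsilon>0$, assign pairwise nonparallel vectors of $\mathbb R^2$ to the bundles as follows.

- The bundle of $t_k^*$ gets $d_k$.
- The other bundles on leg $k$ get vectors within $\epsilon$ of $d_k$.
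- The bundles on no leg get fixed vectors, independent of $\epsilon$.

Write $\Phi_i$ for the vector of the bundle that contains $i$.

*Step 2: a coefficient matrix.* We construct a matrix $L$ with a row for each vertex of $G^*$ and a column for each free vertex. Position $(i,j)$ is *allowed* if $i=j$ or $j\to i$, and $L$ is zero elsewhere. We require that:

(A) $\sum_iL_{ij}\Phi_i=0$ for every column $j$;

(B) each row $t_k^*$ has sum $1+O(\epsilon)$, and every other row has sum $O(\epsilon)$;

(C) $L_{jj}\ne0$ for every free $j$.

The allowed positions form a bipartite graph on the rows and columns. The rows of one bundle are connected in this graph through the columns of the vertices that joined the bundle. So leg $k$ lifts to a walk from column $w$ to row $t_k^*$ that uses only rows in the bundles of that leg.

Start from $L=0$. Along each of the three walks, add $+1$ at every step from a column to a row, and $-1$ at every step from a row to a column. Now (B) holds exactly. There are three kinds of contribution to the sums in (A).

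- A passage through the column of a vertex that joined a bundle contributes zero.
- A passage through an interior free vertex of a leg contributes $O(\epsilon)$.
- The three initial steps together contribute $d_1+d_2+d_3+O(\epsilon)=O(\epsilon)$ in column $w$.

In the last two cases the column has two allowed rows whose vectors remain linearly independent in the limit $\epsilon\to0$. Changing these two entries by $O(\epsilon)$ makes (A) exact.

Finally, for every free $j$, the vector $\Phi_j$ lies in the span of the vectors of its children. If $j$ joined a bundle, they all equal $\Phi_j$. If $j$ started one, two of them are nonparallel. Adding a small multiple of this linear relation to column $j$ gives (C) and preserves (A) and (B).

*Step 3: the model.* With independent errors $e_i'$ of variance 1, define

$$\sum_jL_{ij}X_j=e_i'\quad(i\text{ free}),\qquad X_c+\sum_jL_{cj}X_j=e_c'\quad(c\in C).$$

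By (C), dividing each of the first equations by $L_{ii}$ gives a linear model on $G$, with all remaining weights zero.

Put $Y_k=L_{t_k^*t_k}X_{t_k}$. Row $t_k^*$ has only one allowed position, so (B) gives $L_{t_k^*t_k}=1+O(\epsilon)$. Multiplying (A) by $X_j$ and summing over $j$ gives

$$\sum_kd_kY_k=\sum_{c\in C}\Phi_cX_c-\sum_i\Phi_ie_i',$$

where the last sum runs over the free vertices and $C$. The left side is $(Y_1-Y_3,\ Y_2-Y_3)$. So both differences have residual variance $O(1)$ given $C$.

On the other hand, write the residual of $X_{t_k}$ as $X_{t_k}-\sum_cb_cX_c=\sum_iy_ie_i'$. This is an identity between linear forms in $X$. Evaluate it at the point where all free coordinates are 1 and $X_C=0$. By (B) we obtain $1\le\|y\|\cdot O(\epsilon)$. Hence the residual variance $\|y\|^2$ tends to infinity as $\epsilon\to0$.

Thus the residuals of $Y_1,Y_2,Y_3$ have diverging variances, while their differences have bounded variances. Their correlations tend to 1. ∎

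Propositions 4.3 and 4.4 prove Theorem 3.2.

**Proof of Corollary 3.1:** If $D\subseteq C$, then $r(u\mid C)\le r(u\mid D)$, so (2) holds and the comparison is valid.

Otherwise $C\subsetneq D$. Add a new sink $z$ with parents $D\setminus C$. For fixed parameters on $G$, the supremum of $\rho_{uz\cdot C}^2$ over the parameters of $z$ is $1-r(u\mid D)/r(u\mid C)$. Run Algorithm 1 on the vertices $u,a,z$ and the set $C$.

If there is no tripod, (3) gives $\rho_{ua\cdot C}^2+\rho_{uz\cdot C}^2\le1$. Taking the supremum gives (2). If there is a tripod, then

$$\theta\le(1-\rho_{ua\cdot C}^2)+(1-\rho_{uz\cdot C}^2)$$

can be arbitrarily small. Lemma 4.1 completes the proof in both cases. ∎

## 5. CONSEQUENCES AND EXAMPLES

### 5.1 Consequences

**Corollary 5.1** Unless NP = coNP, there is no sound and complete system of rules for valid comparisons whose derivations have polynomial length and can be checked in polynomial time. Under the exponential time hypothesis, validity cannot be decided in time $2^{o(N)}$.

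**Proof:** By Theorem 2.1, such derivations would be short certificates of unsatisfiability. The second claim follows from the linear size of the reduction. Under the hypothesis, 3-SAT with $m$ clauses has no algorithm running in time $2^{o(m)}$ [12]. ∎

The next corollary concerns the approximate implication problem of [7], with a single premise.

**Corollary 5.2** Each of the following questions about the linear models on a given DAG is coNP-hard.

(a) For fixed $0<\delta\le\delta'<1$, does $|\rho_{uv\cdot D}|\le\delta$ imply $|\rho_{av\cdot C}|\le\delta'$?

(b) Is there a constant $\kappa$ with $|\rho_{av\cdot C}|\le\kappa|\rho_{uv\cdot D}|$ in all models?

(c) Does $\rho_{uv\cdot D}\to0$ force $\rho_{av\cdot C}\to0$?

**Proof:** All three answers are yes for a valid comparison, and no for one that fails completely. ∎

The exact implication is trivially true in every hard instance. Indeed, $\rho_{uv\cdot D}=0$ forces $\lambda_{uv}=0$, and hence $\rho_{av\cdot C}=0$. The whole difficulty is whether the implication survives a positive threshold, which any algorithm working from data must use.

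Henckel, Buttazzoni and Maathuis [11] give sufficient graphical conditions for one conditional instrumental set to be at least as efficient as another. Our construction limits how far such conditions can be extended.

**Corollary 5.3** Given a DAG and two conditional instruments for the same effect, it is coNP-hard to decide whether the first has asymptotic two-stage least squares variance at most that of the second in every linear model.

**Proof:** To the graph of Theorem 2.1, add a hidden root $h$ and an outcome $y$, with edges $h\to v$, $h\to y$ and $v\to y$. To estimate $\lambda_{vy}$, use either the instrument $u$ with covariates $D$, or the instrument $a$ with covariates $C$.

The structural error $X_y-\lambda_{vy}X_v$ is independent of all these variables. Let $\sigma^2$ be its variance. An instrument $x$ with covariates $S$ then has the standard asymptotic variance $\sigma^2/(r(v\mid S)-r(v\mid Sx))$, read as infinite when the denominator vanishes. The two denominators are $\lambda_{uv}^2\,r(u\mid D)$ and $\lambda_{uv}^2\,(r(u\mid C)-r(u\mid Ca))$.

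So the ordering holds in all models exactly when (2) does. By Propositions 4.1 and 4.2, this happens exactly when the formula is unsatisfiable. ∎

### 5.2 Examples and Discussion

**The inequalities depend on linearity.** Let $H$ be the path $a-c-z$, with $K=C=\{c\}$ and $D=\{c,z\}$. There is no path pair, so $|\rho_{av\cdot c}|\le|\rho_{uv\cdot cz}|$ in all linear models.

Now let the three roots be independent fair bits $U,S,S'$. Set $X_v=U$, $X_a=S$, $X_z=S'$ and $X_c=(U\oplus S,\,U\oplus S')$. Then $I(X_a;X_v\mid X_c)$ is one bit, while $I(X_u;X_v\mid X_c,X_z)=0$. So Theorem 3.1 cannot be derived from information inequalities that hold for all distributions.

**The general case does not follow by enlarging $D$ to $C\cup D$.** Let $H$ consist of the path $p-x-m-y-a$ and two further vertices $q,z$, each adjacent to both $x$ and $y$. Take $K=\{p,q\}$, $C=\{p,x,m,y,q\}$ and $D=\{q,x,y,z\}$.

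The second path of a pair would use $q$ and one of $x,y$. The first would then need both $x$ and $y$. So (1) is valid. After $D$ is replaced by $C\cup D$, the paths $q-y-a$ and $p-x-z$ form a pair, and the comparison fails completely.

## 6. CONCLUDING REMARKS

We have shown that the zeros forced by the graph of a linear model and the order forced by that graph have different complexity, unless P = NP. The zeros can be read off in linear time. The order is coNP-hard to decide, even for two partial correlations that share an endpoint and even with the largest possible gap. Any sound polynomial-time collection of rules in the style of [3, 4, 7] must therefore miss some valid comparisons, again unless P = NP.

We also obtained two complete criteria: the two-path criterion for pairwise confounded networks, and the tripod criterion for three variables in any DAG. Together they show that leaf comparisons are tractable when the conditioning sets are nested, and become hard when $D$ has a single vertex outside $C$.

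Two limits should be noted. Our reduction changes an endpoint, so it does not show hardness for the fixed-pair comparisons that appear in the definition of monotone faithfulness [5, 17]. Also, membership in coNP is proved only for the classes treated in section 3. We do not know whether the general comparison problem lies in coNP.
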